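\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Tr}{Tr}

\title{A Polynomial Law of Parsimony in Adaptive Gradient Methods\\ for Learning Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deep linear network with $r$ outputs is trained on whitened data by gradient descent from orthogonal initialization, each weight matrix changes only inside a fixed subspace of dimension $2r$. Yaras et al.\ proved this ``law of parsimony'' and conjectured that it extends to Adam, AdaGrad and RMSprop. We show that it does not, and we find the law that replaces it. Over any fixed number of steps, the worst-case dimension needed to capture the updates of these methods to accuracy $\delta$ is $\delta^{-2(r-1)+o(1)}$, uniformly in width and depth. The failure is also typical. For random orthogonal initialization, large width and many outputs, rank $r^{1/\delta-4}$ does not suffice for relative error $\delta$, and every approximation of rank $o(r^3)$ misses more than $11\%$ of the squared norm of the update. Finally, we give an exactly solvable network of width $2^{r-1}$ whose nonzero updates have full rank at all times and for all learning rates. A variant of it shows that adaptive methods can prevent progressive feature collapse.
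\end{abstract}

\section{Introduction}

Low-rank methods for training neural networks rest on the observation that weights tend to move in few directions. For deep linear networks (DLNs), Yaras et al.\ \cite{yaras23} made this observation exact. With whitened inputs, orthogonal initialization and $r$ outputs, gradient descent (GD) modifies each layer only on a subspace of dimension $2r$ that is fixed at initialization. This structure lets one compress wide networks \cite{yaras23,yaras24}, and it explains why within-class variability decays geometrically from layer to layer.

In practice, networks are usually trained with entrywise adaptive methods. Yaras et al.\ \cite[Section 3]{yaras23} expected their theorem to generalize to Adam \cite{adam}, AdaGrad \cite{adagrad} and RMSprop \cite{rmsprop}. Later evidence points both ways. Xu et al.\ \cite{xu} observed that Adam trains smooth networks mostly inside subspaces of this kind, while Singh \cite{singh} observed that it produces updates of higher rank than GD. It is elementary that an entrywise nonlinearity can raise the rank of one gradient. That leaves open whether the extra directions carry real mass, whether they average out during training, and how many of them matter.

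\paragraph{Contributions.} We answer these questions in the setting of \cite{yaras23}. Our findings can be summarized as follows:
\begin{center}
\emph{Adaptive methods are parsimonious only \textbf{approximately}, and the number of outputs\\ moves from a \textbf{factor} in the dimension to its \textbf{exponent}.}
\end{center}
\begin{itemize}
\item \textbf{The sharp exponent.} Over a fixed horizon, fixed subspaces of dimension $\delta^{-2(r-1)-o(1)}$ capture the trajectory to accuracy $\delta$. Dimension of order $\delta^{-2(r-1)}$ is necessary at every depth (Theorem~\ref{thm:sharp}).
\item \textbf{A superpolynomial lower bound for random initialization.} For large width and large $r$, no polynomial in $r$ gives a rank that suffices at every accuracy (Theorem~\ref{thm:random}).
\item \textbf{An exactly solvable counterexample.} With only $1+\log_2d$ outputs, all $d$ directions of every hidden layer move (Theorem~\ref{thm:cube}). In a variant, the features do not collapse at any depth (Corollary~\ref{cor:collapse}).
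\end{itemize}

\paragraph{Notations and Organization.} For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_p$ for the operator, Frobenius and Schatten-$p$ norms, and
\[
\err_n(M)=\min\{\|M-M'\|_F:\operatorname{rank}M'\le n\}.
\]
For a square-integrable kernel, $\err_n$ is defined likewise with the $L^2$ norm. The sign function acts entrywise, with $\sign0=0$, and $W_{j:i}=W_j\cdots W_i$ is the identity if $j<i$. Constants $C$ may change from line to line. Section~\ref{sec:problem} gives the setup, Section~\ref{sec:results} the main results, and Section~\ref{sec:app} the applications. Section~\ref{sec:conclusion} discusses related work. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Basic Setup of Deep Linear Networks.} Let $X\in\R^{d\times N}$ and $Y\in\R^{r\times N}$ be the inputs and labels. A DLN of depth $L\ge2$ has hidden layers $W_1,\dots,W_{L-1}\in\R^{d\times d}$ and a last layer $W_L\in\R^{r\times d}$. Its loss is $\frac12\|W_{L:1}X-Y\|_F^2$. Let $G_l(t)$ be the gradient with respect to $W_l$ at step $t$, and let
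\[
\Delta_l(t)=W_l(t)-W_l(0)
\]
be the accumulated update. Every $G_l(t)$ has rank at most $r$.

\paragraph{Training DLNs via Adaptive Methods.} All $L$ layers are updated entrywise, with learning rates $\eta_t>0$ and no weight decay:
\begin{equation}\label{eq:update}
W_l(t+1)_{ij}=W_l(t)_{ij}-\eta_t\,\psi_t\big(G_l(0)_{ij},\dots,G_l(t)_{ij}\big).
\end{equation}
\begin{itemize}
\item \textbf{Adaptive rules.} These have $\psi_t(0)=0$ and otherwise
\begin{equation}\label{eq:rule}
\psi_t(g_0,\dots,g_t)=\frac{\sum_{u\le t}a_{t,u}\,g_u}{\big(\sum_{u\le t}b_{t,u}\,g_u^2\big)^{1/2}},\qquad b_{t,u}>0,\quad a_{0,0}>0 .
\end{equation}
This covers AdaGrad, RMSprop and Adam, with any second-moment decay in $(0,1)$ and with or without bias correction. The numerical stabilizer in the denominator is set to zero.
\item \textbf{Sign descent.} This is the memoryless version $\psi_t(g)=\sign g_t$.
\end{itemize}
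In both cases $\psi_t$ is bounded and satisfies $\psi_t(zg)=\sign(z)\,\psi_t(g)$ for all $z\in\R$.

\section{A Polynomial Law of Parsimony for Adaptive Methods}\label{sec:results}

We work under the hypotheses of \cite[Theorem 1, Case 2]{yaras23}.

\begin{assum}\label{as}
The inputs satisfy $XX^\top=I_d$, the width satisfies $d>2r$, and $W_l(0)W_l(0)^\top=\eps^2I$ for all $l$, where $\eps>0$. We write $\Phi=YX^\top$.
\end{assum}

For GD, that theorem provides orthogonal projections $P,Q$ of rank $2r$, depending on the hidden layer $l$, such that $\Delta_l(t)=P\Delta_l(t)Q$ for all $t$. Our first result is its counterpart for \eqref{eq:update}. We measure errors against $\Lambda=d\sum_{t<T}\eta_t$, the length of the path traced by a hidden layer whose entries all move by $\pm\eta_t$ at step $t$.

\begin{theorem}\label{thm:sharp}
Fix $r\ge2$, a horizon $T\ge1$, and an adaptive rule or sign descent.
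\begin{itemize}
\item[\textbf{(i)}] \textbf{Upper bound.} For every $\kappa>2(r-1)$ there is a constant $C$, depending only on $r,\kappa,T$ and the rule, with the following property. For any width, depth, data, initialization and learning rates, any $l<L$ and any $\delta\in(0,1)$, there are orthogonal projections $P,Q$ of rank at most $C\delta^{-\kappa}$ such that
\[
\|\Delta_l(t)-P\Delta_l(t)Q\|_F\le\delta\Lambda\qquad\text{for all }t\le T .
\]
For sign descent, $C$ does not depend on $T$.

\item[\textbf{(ii)}] \textbf{Lower bound.} Fix $L\ge2$ and positive numbers $\eps,s,h_0,\dots,h_{T-1}$ with $s\ne\eps^L$, and let $\eta_t=h_t/d$. Let $\mu=\E|\theta_1|$ for a uniform unit vector $\theta\in\R^r$. Starting from $c(0)=0$, define
\begin{equation}\label{eq:scalar}
\begin{gathered}
w(t)=\eps+\mu c(t),\qquad \gamma(t)=\eps w(t)^{L-2}\big(\eps w(t)^{L-1}-s\big),\\
c(t+1)=c(t)-h_t\,\psi_t\big(\gamma(0),\dots,\gamma(t)\big).
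\end{gathered}
\end{equation}
For sign descent, suppose also that $\gamma(t)\ne0$ for $t<T$. Then there are random instances satisfying Assumption~\ref{as} such that for all $l<L$, $t\le T$ and $n\ge1$, in probability as $d\to\infty$,
\[
\|W_{L:1}(t)-\Phi\|\to|\eps w(t)^{L-1}-s|,\qquad
\|\Delta_l(t)\|_F\to|c(t)|,\qquad
\err_n(\Delta_l(t))\to\vartheta_n|c(t)| .
\]
Here $\vartheta_n\asymp n^{-1/(2(r-1))}$, with constants depending only on $r$.
\end{itemize}
\end{theorem}

\paragraph{Sharpness of the exponent.} In (ii), $\Lambda=\sum_th_t$ is fixed and $c(1)\ne0$, so (i) fails for every $\kappa<2(r-1)$. The lower bound is not a transient of the first step. Whenever the limiting loss differs from its initial value, we have $c(t)\neq0$ and the relative error is the same number $\vartheta_n$, however many small steps were taken. The bound also holds if the subspaces may depend on $t$.

\paragraph{Random initialization.} The instances in (ii) align the initialization with the target. We now let $W_l(0)=\eps O_l$ for $l<L$, $W_L(0)=\eps Z^\top$ and $\Phi=sV^\top$. Here $O_l\in\R^{d\times d}$ and $Z,V\in\R^{d\times r}$ are independent and uniformly distributed among matrices with orthonormal columns. Up to the scale of the labels, this $\Phi$ describes $r$ balanced classes with random orthogonal inputs.

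The limit is governed by a recursion on $2\times2$ matrices. Let $\xi\in\R^{2\times2}$ be standard Gaussian. For $1\le l<L$ and $t\ge0$, define
\begin{equation}\label{eq:limit}
\begin{gathered}
F_{l,t}(\xi)=-\sum_{u<t}h_u\,\psi_u\big(\langle C_l(0),\xi\rangle,\dots,\langle C_l(u),\xi\rangle\big),\qquad
M_l=\eps I_2+\E[F_{l,t}(\xi)\,\xi],\\
\alpha_{L-1}=\eps e_2,\quad \alpha_{l-1}=M_l^\top\alpha_l,\quad
\beta_0=\alpha_0-se_1,\quad \beta_l=M_l\beta_{l-1},\quad C_l=\alpha_l\beta_{l-1}^\top ,
\end{gathered}
\end{equation}
where $M_l,\alpha_l,\beta_l,C_l$ without an argument are taken at time $t$. We write $\|F\|^2=\E F(\xi)^2$. In the next theorem and its proof, a random quantity $\chi$ is $o(1)$ if $\lim_{r\to\infty}\limsup_{d\to\infty}\Pr(|\chi|>\theta)=0$ for every $\theta>0$.

\begin{theorem}\label{thm:random}
Fix an adaptive rule, $L\ge2$, a time $t$, and positive numbers $\eps,s,h_0,h_1,\dots$. Train the random instance above with $\eta_u=h_u\sqrt r/d$.
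\begin{itemize}
\item[\textbf{(i)}] Let $k\ge3$ be odd, and let $n=n(r)$ satisfy $n/r^k\to0$. Then for every $l<L$,
\[
\tfrac1r\|\Delta_l(t)\|_F^2=\|F_{l,t}\|^2+o(1),\qquad
\tfrac1r\err_n(\Delta_l(t))^2\ge\tau_k\|F_{l,t}\|^2-o(1).
\]
The constants $\tau_k$ depend only on $k$, with $\tau_3=1-9\pi/32>0.116$ and $\tau_k>(k+2)^{-2}$.
\item[\textbf{(ii)}] If $\alpha_0(t)=(a,b)^\top$, then $\big\|W_{L:1}(t)-as^{-1}\Phi-b\eps^{-L}W_{L:1}(0)\big\|=o(1)$.
\end{itemize}
\end{theorem}

\paragraph{No polynomial rank suffices.} By (ii), if the limiting loss per output has changed by time $t$, then $\|F_{l,t}\|>0$ for some $l$. For $\delta\le1/5$, take the largest odd $k\le1/\delta-2$. Part (i) shows that the update of any such layer has no approximation of rank $r^{1/\delta-4}$ with relative error $\delta$. The constants $\tau_k$ do not depend on the depth, the initialization scale, the momentum or the schedule.

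\paragraph{What survives.} By (ii), the end-to-end matrix does stay near a subspace of dimension $2r$ in this limit. The extra directions carry a constant share of the squared norm of the update, but each of them is weak. This is consistent with the approximate parsimony observed in \cite{xu}.

\section{Applications}\label{sec:app}

We now revisit the two uses of the law in \cite{yaras23}, using an example that needs no limit and no bound on time.

\subsection{Application I: A Limit to Network Compression}

Training a compressed $n\times n$ core inside fixed subspaces gives updates of rank at most $n$. Its error in reproducing the full update is therefore at least $\err_n(\Delta_l(t))$.

Let $r\ge5$ be odd and $d=2^{r-1}$. Let the rows of $H\in\{\pm1\}^{d\times r}$ be the sign vectors whose entries have product $1$. Put $U=H/\sqrt d$ and $S=\sign(HH^\top)$. Then $U^\top U=I_r$, and we take
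\begin{equation}\label{eq:aligned}
W_l(0)=\eps I_d\quad(l<L),\qquad W_L(0)=\eps U^\top,\qquad\Phi=sU^\top .
\end{equation}

\begin{theorem}\label{thm:cube}
For any adaptive rule or sign descent, any $L\ge2$, any $\eps,s>0$ and any learning rates, there are scalars $c(t)$ such that $\Delta_l(t)=c(t)S$ for all $l<L$ and all $t\ge0$. If $s\ne\eps^L$, then $c(1)\ne0$. For all $0\le n\le d$,
\[
\err_n(\Delta_l(t))^2\ \ge\ \frac{1-n/d}{2(1+\log_2d)}\,\|\Delta_l(t)\|_F^2 .
\]
\end{theorem}

On this instance, GD is reproduced exactly by a core of width $O(\log d)$. For an adaptive method, even width $d/2$ leaves a relative error $\Omega(1/\sqrt{\log d})$.

\subsection{Application II: Failure of Progressive Feature Collapse}

For balanced classification with one-hot labels, let $D_l=\Tr\Sigma_W^l/\Tr\Sigma_B^l$, where $\Sigma_W^l$ and $\Sigma_B^l$ are the within-class and between-class covariances of the features $W_{l:1}X$. For orthogonal $X$ and small $\eps$, the bound of \cite[Corollary 1]{yaras23} at an optimum found by gradient flow is $D_{l+1}/D_l\le2(\sqrt r+1)\eps^2$.

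\begin{coro}\label{cor:collapse}
Let $r\ge5$ with $r\equiv1\pmod 4$. There is a balanced problem with $r$ classes and an orthogonal input matrix of size $d=N=r2^{r-1}$ with the following property. For every $L$ and $\eps$, there is an initialization satisfying Assumption~\ref{as} from which any adaptive rule or sign descent, with any learning rates, gives
\[
D_l\ge\frac1{r-1}\qquad\text{for all }0\le l<L
\]
at every step where $W_{L:1}\neq0$. In particular, this holds at any optimum that training reaches or converges to.
\end{coro}

Here $D_0=(d-r)/(r-1)$, so some ratio $D_{l+1}/D_l$ is at least $(d-r)^{-1/(L-1)}$. This bound does not depend on $\eps$ and tends to $1$ as the depth grows.

\section{Conclusion}\label{sec:conclusion}

Entrywise normalization turns the exact law of parsimony into an approximate one with exponent $2(r-1)$. Our results have several limits. We do not know whether the constant in Theorem~\ref{thm:sharp}(i) must depend on $T$ for rules with memory, or whether $\kappa=2(r-1)$ is attained. Theorem~\ref{thm:random} is an iterated limit without a rate. We have not treated positive stabilizers, weight decay, or square targets (Case 1 of \cite{yaras23}). We close by relating our results to earlier work.

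\paragraph{Spectra of adaptive updates.} For two-layer networks with one output, Jiang et al.\ \cite{jiang} proved an approximate rank-one structure for Adam in the linear case. Kothapalli et al.\ \cite{kothapalli} showed that the first Adam step creates a spike, and they observed heavy tails after further steps. Yang and Littwin \cite{tp} described wide networks under entrywise optimizers through nonlinear outer products, with learning rates of order $1/d$. Our lower bounds in Section~\ref{sec:results} use this viewpoint and scaling. Gurung and Campbell \cite{gurung} bounded the rank of an Adam step by the product of the ranks of its momentum and its entrywise preconditioner. Singh \cite{singh} proved that entrywise nonlinear rules break the rotational symmetry of factored models.

\paragraph{Approximate rank.} The spectra of the sign kernel on the sphere \cite{rubin} and on the cube \cite{odonnell} are classical. Related lower bounds are known for the approximate rank of majority functions \cite{ks} and for the widths of shallow threshold networks \cite{sx}. The recursion on cuttings in Lemma~\ref{lem:reduce} is adapted from geometric divide-and-conquer \cite{chazelle}. The representation in Lemma~\ref{lem:step} is the one behind Hardy--Krause variation \cite{ad}. The correspondence between rank $r^k$ and polynomial degree $k$ appears for random features in \cite{gmmm}.

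\paragraph{Comparison to existing works.} To our knowledge, no earlier work determines the approximate rank of the accumulated update of an adaptive method. The new ingredients are a Schatten bound with the optimal exponent for normalized steps with memory, exact control of the aligned trajectories, and the reduction \eqref{eq:limit} with its universal tail bound.

{\small
\begin{thebibliography}{99}
\bibitem{yaras23} C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.
\bibitem{yaras24} C. Yaras, P. Wang, L. Balzano, Q. Qu. Compressible dynamics in deep overparameterized low-rank learning \& adaptation. arXiv:2406.04112, 2024.
\bibitem{adam} D. Kingma, J. Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{adagrad} J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR} 12, 2011.
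\bibitem{rmsprop} T. Tieleman, G. Hinton. Lecture 6.5: RMSprop. Coursera, 2012.
\bibitem{xu} A. S. Xu, C. Yaras, M. Asato, Q. Qu, L. Balzano. Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208, 2026.
\bibitem{singh} D. Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136, 2026.
\bibitem{jiang} K. Jiang, D. Malik, Y. Li. How does adaptive optimization impact local neural network geometry? arXiv:2211.02254, 2022.
\bibitem{kothapalli} V. Kothapalli, T. Pang, S. Deng, Z. Liu, Y. Yang. From spikes to heavy tails: Unveiling the spectral evolution of neural networks. \emph{TMLR}, 2025.
\bibitem{tp} G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.
\bibitem{gurung} A. Gurung, J. Campbell. Bi-phase training: Learning efficiently from scratch. arXiv:2610.37934, 2026.
\bibitem{rubin} B. Rubin. Inversion and characterization of the hemispherical transform. \emph{J. Anal. Math.} 77, 1999.
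\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{ks} A. Klivans, A. Sherstov. Lower bounds for agnostic learning via approximate rank. \emph{Comput. Complexity} 19, 2010.
\bibitem{sx} J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24, 2024.
\bibitem{chazelle} B. Chazelle. Cutting hyperplanes for divide-and-conquer. \emph{Discrete Comput. Geom.} 9, 1993.
\bibitem{ad} C. Aistleitner, J. Dick. Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.} 167, 2015.
\bibitem{gmmm} B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{cf} B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica} 10, 1990.
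\bibitem{mccarthy} C. McCarthy. $c_p$. \emph{Israel J. Math.} 5, 1967.
\bibitem{meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\end{thebibliography}}

\appendix
\section*{Appendix}

Appendices~\ref{app:A} and~\ref{app:B} prove the results of Sections~\ref{sec:results} and~\ref{sec:app}. Appendix~\ref{app:C} states the published facts that we use and proves two auxiliary lemmas. Under Assumption~\ref{as}, define the $d\times r$ matrices $A_l=(W_{L:l+1})^\top$ and $B_l=W_{l:1}(A_0-\Phi^\top)$ for $0\le l<L$. Then
\begin{equation}\label{eq:grad}
G_l=A_lB_{l-1}^\top\quad(1\le l<L),\qquad G_L=B_{L-1}^\top .
\end{equation}

\section{Proofs in Section~\ref{sec:results}}\label{app:A}

\subsection{The Upper Bound}

Fix $r\ge2$ and $p$ with $2(r-1)/r<p<2$, so that $p>1$. A \emph{rectangle} $I\times J$ is a set of rows times a set of columns. It is \emph{cancellation-free} for a matrix $G$ if $G[I,J]=\pm DE^\top$, where $D$ and $E$ have $r$ columns and nonnegative entries. This property passes to subrectangles, and every single entry has it.

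\begin{lemma}\label{lem:reduce}
Let $G^1,\dots,G^q$ have rank at most $r$, and let $M$ have the same size. Suppose that $\|M[I,J]\|_p\le K\sqrt{|I||J|}$ on every rectangle that is cancellation-free for all the $G^\nu$. Then $\|M[I,J]\|_p\le C^qK\sqrt{|I||J|}$ on every rectangle, where $C=C(r,p)$.
\end{lemma}

\begin{proof}
It suffices to treat $q=1$. Indeed, applying that case to $G^q$ inside a rectangle that is cancellation-free for $G^1,\dots,G^{q-1}$ reduces $q$ by one.

Write $G^1_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in\R^r$, and let $c$ be the constant of Fact~\ref{f:cut}. Since $rp/2>r-1$, there is an integer $\rho\ge2$ such that $k=\rho^{r-1}$ satisfies
\[
(c+1)k\,(2\rho^{-r})^{p/2}\le\tfrac12 .
\]
Let $C_0=4(c+1)k$, $m=|I|$ and $n=|J|$. We show by induction on $n$ that $\|M[I,J]\|_p^p\le C_0K^p(mn)^{p/2}$.

All entries of $M$ are bounded by $K$. If $n\le2k$, we split the matrix into single columns, and Fact~\ref{f:sub} gives the bound $2kK^pm^{p/2}$.

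If $n>2k$, apply Fact~\ref{f:cut} to $(a_i)_{i\in I}$, and assign each $b_j$ to a cone containing it. After subdividing, $J$ is split into at most $(c+1)k$ groups. Each group lies in one cone and has size at most $\lceil n/k\rceil$, which is less than $n$ and at most $2n/k$.

Fix a group $J'$, whose cone has generators $v_1,\dots,v_r$. Split $I$ into the rows with all $\langle a_i,v_\nu\rangle\ge0$, the remaining rows with all $\langle a_i,v_\nu\rangle\le0$, and at most $m/\rho$ others. Each $b_j$ with $j\in J'$ is a nonnegative combination of the $v_\nu$, so the first two parts give cancellation-free rectangles. We use the induction hypothesis on the third. By Fact~\ref{f:sub},
\[
\|M[I,J]\|_p^p\le(c+1)k\,K^p\Big[2(mn)^{p/2}+C_0\big(2\rho^{-r}mn\big)^{p/2}\Big]\le C_0K^p(mn)^{p/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:boolean}
Let $G^1,\dots,G^q\in\R^{m\times n}$ have rank at most $r$, and let $M_{ij}=f(\sign G^1_{ij},\dots,\sign G^q_{ij})$ with $|f|\le1$. Then $\|M\|_p\le C(r,p,q)\sqrt{mn}$.
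\end{lemma}

\begin{proof}
If $D$ and $E$ are nonnegative, row $i$ of $\sign(DE^\top)$ is determined by the support of row $i$ of $D$. On a rectangle that is cancellation-free for all the $G^\nu$, the matrix $M$ therefore has at most $2^{rq}$ distinct rows. Hence $\|M[I,J]\|_p\le2^{rq/2}\|M[I,J]\|_F\le2^{rq/2}\sqrt{|I||J|}$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{lemma}\label{lem:step}
Let $G(0),\dots,G(t)\in\R^{d\times d}$ have rank at most $r$, and let $\Psi_{ij}=\psi_t(G(0)_{ij},\dots,G(t)_{ij})$. Then $\|\Psi\|_p\le Cd$, where $C$ depends only on $r$, $p$ and $\psi_t$. For sign descent, it depends only on $r$ and $p$.
\end{lemma}

\begin{proof}
For sign descent this is Lemma~\ref{lem:boolean} with $q=1$. For an adaptive rule, Lemma~\ref{lem:reduce} lets us work on a rectangle $I\times J$ that is cancellation-free for every $G(u)$. There each $G(u)$ is, up to one overall sign, a sum of $r$ nonnegative matrices of rank at most one. Call these matrices $z^1,\dots,z^q$, where $q=r(t+1)$.

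Then $\Psi_{ij}=f(z^1_{ij},\dots,z^q_{ij})$, where $f$ is one of $2^{t+1}$ functions determined by $\psi_t$ and the signs. It vanishes at $0$ and is invariant under positive scaling. It is smooth near every nonzero point of $[0,\infty)^q$, because at such a point the denominator in \eqref{eq:rule} is positive.

Let $f_\nu$ be $f$ with its $\nu$-th argument set to $1$. It is smooth on $[0,1]^{q-1}$. The fundamental theorem of calculus, applied in each variable, gives a finite signed measure $m_\nu$ on this closed cube such that
\[
f_\nu(x)=\int\mathbf 1[x\ge y\text{ coordinatewise}]\,dm_\nu(y).
\]
Dividing $z$ by its largest coordinate, we obtain for all $z\in[0,\infty)^q$
\[
f(z)=\sum_{\nu=1}^q\int\mathbf 1\big[z^\nu>0,\ \nu\text{ is the first maximizer of }z,\ z^\lambda\ge y_\lambda z^\nu\text{ for all }\lambda\ne\nu\big]\,dm_\nu(y).
\]
Each indicator is a function of the signs of $z^\nu$, $z^\lambda-z^\nu$ and $z^\lambda-y_\lambda z^\nu$. These are fewer than $2q$ matrices of rank at most $2\le r$. Lemma~\ref{lem:boolean} and the triangle inequality give $\|\Psi[I,J]\|_p\le C\sqrt{|I||J|}$.
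\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Define $p$ by $1/p=1/2+1/\kappa$, so that $2(r-1)/r<p<2$. Every matrix satisfies $\sigma_{n+1}(M)\le(n+1)^{-1/p}\|M\|_p$ and $\err_n(M)^2\le\sigma_{n+1}(M)^{2-p}\|M\|_p^p$. Hence
\begin{equation}\label{eq:stechkin}
\err_n(M)\le(n+1)^{-1/\kappa}\|M\|_p .
\end{equation}
Let $D(x)$, $x\in[0,1]$, be the piecewise linear path that equals $\Delta_l(t)$ at $x=d\sum_{u<t}\eta_u/\Lambda$. By Lemma~\ref{lem:step}, $\|D(x)-D(y)\|_p\le C\Lambda|x-y|$.

Fix $n\ge1$. For each $j\ge0$ and each dyadic interval of length $2^{-j}$, take the top $\lfloor4^{-j}n\rfloor$ left and right singular vectors of the increment of $D$ over that interval. Let $P$ project onto the span of all the left vectors, and $Q$ onto the span of all the right vectors. Their ranks are at most $\sum_j2^j4^{-j}n=2n$.

The map $M\mapsto M-PMQ$ is a Frobenius contraction that annihilates each truncated increment. By \eqref{eq:stechkin}, it sends an increment of level $j$ to a matrix of norm at most $C\Lambda2^{-j}(4^{-j}n)^{-1/\kappa}$. The binary expansion of $x$ writes $D(x)$ as a sum of at most one increment per level. Since $\kappa>2$,
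\[
\|D(x)-PD(x)Q\|_F\le C\Lambda n^{-1/\kappa}\sum_{j\ge0}2^{-j(1-2/\kappa)}\le C'\Lambda n^{-1/\kappa}.
\]
Take $n=\lceil(C'/\delta)^\kappa\rceil$.
\end{proof}

\subsection{The Matching Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
All limits are in probability as $d\to\infty$, and matrix limits are in Frobenius norm. Let $\Gamma\in\R^{d\times r}$ have independent rows, uniform on the sphere of radius $\sqrt r$. Use the instance \eqref{eq:aligned} with $U=\Gamma(\Gamma^\top\Gamma)^{-1/2}$. Put $K=\sign(\Gamma\Gamma^\top)/d$, so that $\|K\|_F=1$ almost surely.

For a row $y$ and a fixed $x$ on the same sphere, rotation invariance gives $\E[\sign\langle x,y\rangle\,y]=\mu x$. The law of large numbers then yields
\[
U-\Gamma/\sqrt d\to0,\qquad KU-\mu U\to0 .
\]
Since the $\psi_u$ are bounded, we have $\|\Delta_l(t)\|_F\le C$ for $l<L$, and $\|\Delta_L(t)\|_F\le C\sqrt{rd}/d\to0$.

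We claim that $\Delta_l(t)-c(t)K\to0$ for all $l<L$. This holds at $t=0$. Suppose that it holds at all times $u\le t$. Then $W_l(u)U-w(u)U\to0$, and the same holds for $W_l(u)^\top$. Hence
\[
A_l(u)-\eps w(u)^{L-1-l}U\to0,\qquad B_l(u)-w(u)^l\big(\eps w(u)^{L-1}-s\big)U\to0 .
\]
By \eqref{eq:grad}, $G_l(u)-\gamma(u)\Gamma\Gamma^\top/d\to0$. Apply Lemma~\ref{lem:stable} to $g(u)=\gamma(u)\Gamma\Gamma^\top$ and $g'(u)=dG_l(u)$, letting first $d\to\infty$ and then $\tau\to0$. The fraction $\pi(\tau)$ vanishes in this limit, because the inner product of two distinct rows has no atom and $\gamma(0)\ne0$. For sign descent we use $\gamma(t)\ne0$ instead. Since $\psi_t(g(0),\dots,g(t))=\psi_t(\gamma(0),\dots,\gamma(t))\,dK$, the claim follows at time $t+1$.

The claim gives the limit of $\|\Delta_l(t)\|_F$, and the formula for $B_0(t)$ gives the limit of the residual. By Lemma~\ref{lem:sample}, $\err_n(K)\to\vartheta_n$, where $\vartheta_n$ is the rank-$n$ error of the kernel $\sign\langle x,y\rangle$ on the sphere. By Fact~\ref{f:spectra}(a), the odd degrees up to $m$ contribute $\asymp m^{r-1}$ eigenvalues. The squares of the remaining ones sum to $\asymp\sum_{j>m}j^{r-2}j^{-r}\asymp1/m$. Thus $\vartheta_n^2\asymp n^{-1/(r-1)}$.
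\end{proof}

\subsection{Random Initialization}

Call $F:\R^{2\times2}\to\R$ \emph{admissible} if it is bounded, odd, invariant under positive scaling, and continuous almost everywhere. We have $C_l(0)=\eps^{L-1}e_2(\eps^Le_2-se_1)^\top\ne0$, and $F_{l,t}$ is continuous off the hyperplane $\langle C_l(0),\xi\rangle=0$. So every $F_{l,t}$ is admissible. Let $F_{\ge k}$ be the projection of $F$ onto the Hermite polynomials of degree at least $k$.

\begin{lemma}\label{lem:hermite}
For odd $k\ge3$, every admissible $F$ satisfies $\|F_{\ge k}\|^2\ge\tau_k\|F\|^2$, where
\[
\tau_k=\frac9{16}\sum_{j\ge(k-1)/2}\frac{\Gamma(j+\frac12)^2}{j!\,(j+2)!}>\frac1{(k+2)^2},\qquad \tau_3=1-\frac{9\pi}{32}.
\]
\end{lemma}

\begin{proof}
Identify $\R^{2\times2}$ with $\R^4$ and expand $F(\xi)=\sum_{m\text{ odd}}Y_m(\xi/|\xi|)$ in spherical harmonics. The variable $u=|\xi|^2/2$ has density $ue^{-u}$ and is independent of $\xi/|\xi|$. With $L_j^{(m+1)}$ the Laguerre polynomials, the functions $u^{m/2}L_j^{(m+1)}(u)Y_m$ are orthogonal and have Hermite degree $m+2j$. For fixed $m$, they span all radial multiples of $Y_m$. The standard Laguerre integrals are
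\[
\int_0^\infty u^{m/2+1}L_j^{(m+1)}e^{-u}du=\frac{\Gamma(\frac m2+2)\,(\frac m2)_j}{j!},\qquad
\int_0^\infty u^{m+1}\big(L_j^{(m+1)}\big)^2e^{-u}du=\frac{\Gamma(j+m+2)}{j!},
\]
where $(\cdot)_j$ is the rising factorial. So the fraction of $\|Y_m\|^2$ in Hermite degree $m+2j$ is
\[
w_j^{(m)}=\frac{\Gamma(\frac m2+2)^2\,(\frac m2)_j^2}{j!\,\Gamma(j+m+2)},\qquad\text{with}\qquad
\frac{w_{j+1}^{(m)}}{w_j^{(m)}}=\frac{(j+m/2)^2}{(j+1)(j+m+2)} .
\]
The last ratio increases with $m$, so the probability distribution $w^{(m)}$ stochastically dominates $w^{(1)}$. For every $m\ge1$, the fraction in degrees at least $k$ is therefore at least $\sum_{j\ge(k-1)/2}w_j^{(1)}=\tau_k$.

We have $w_0^{(1)}=9\pi/32$, which gives $\tau_3$. Log-convexity of the Gamma function gives $j!^2\le(j+\frac12)\Gamma(j+\frac12)^2$, so $w_j^{(1)}\ge\frac9{16(j+1)(j+2)(j+3)}$. Summing, $\tau_k\ge\frac9{8(k+1)(k+3)}>(k+2)^{-2}$.
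\end{proof}

Next we introduce the frames that span the invariant subspaces of GD:
\[
E_0=[\,V,\ O_1^\top\cdots O_{L-1}^\top Z\,]\in\R^{d\times2r},\qquad E_l=O_lE_{l-1},\qquad E_l(\alpha)=E_l(\alpha\otimes I_r)\quad(\alpha\in\R^2).
\]
Thus $E_0(e_1)=V$, $E_{L-1}(e_2)=Z$ and $\|E_l(\alpha)\|\le2|\alpha|$. The matrix $E_0$ is independent of the $O_l$, its law is invariant under left rotations, and $E_0^\top E_0\to I_{2r}$ as $d\to\infty$. Hence the polar factors of $E_0,\dots,E_{L-1}$ are independent and uniform. Multiplying them by square roots of independent Wishart matrices gives independent standard Gaussian matrices $\Gamma_l\in\R^{d\times2r}$ such that
\begin{equation}\label{eq:couple}
\|E_l-\Gamma_l/\sqrt d\|_F\to0\quad\text{in probability as }d\to\infty .
\end{equation}
View row $i$ of $\Gamma_l$ as a $2\times r$ matrix $x_i^l$, and put
\[
\xi^l_{ij}=x_i^l(x_j^{l-1})^\top/\sqrt r\in\R^{2\times2},\qquad K_l[F]=\tfrac{\sqrt r}{d}\big(F(\xi_{ij}^l)\big)_{i,j\le d}.
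\]

\begin{lemma}\label{lem:kernel}
Let $F$ be admissible, $K=K_l[F]$, $M=\E[F(\xi)\xi]$ and $\beta\in\R^2$.
\begin{itemize}
\item[(a)] Both $\|KE_{l-1}(\beta)-E_l(M\beta)\|_F$ and $\|K^\top E_l(\beta)-E_{l-1}(M^\top\beta)\|_F$ are $o(\sqrt r)$.
\item[(b)] $\|K\|_F^2/r=\|F\|^2+o(1)$. If $n/r^k\to0$, then $\err_n(K)^2/r\ge\|F_{\ge k}\|^2-o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x,y\in\R^{2\times r}$ be independent standard Gaussians. Write $x=\sqrt r\,R\hat x$, where $R=(xx^\top/r)^{1/2}$ and $\hat x$ has orthonormal rows. Given $x$, the matrix $\zeta=\hat xy^\top$ is standard Gaussian, $xy^\top/\sqrt r=R\zeta$, and $\E[y\mid x,\zeta]=\zeta^\top\hat x$. As $r\to\infty$ we have $R\to I_2$ in $L^2$, so bounded convergence gives
\begin{equation}\label{eq:FR}
\E\big(F(R\zeta)-F(\zeta)\big)^2\to0 .
\end{equation}

(a) Since $\|K\|_F\le C\sqrt r$, \eqref{eq:couple} lets us replace the frames by $\Gamma_{l-1}/\sqrt d$ and $\Gamma_l/\sqrt d$. Row $i$ of the first difference then equals $d^{-1/2}$ times
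\[
\frac{\sqrt r}d\sum_jF(\xi_{ij}^l)\,\beta^\top x_j^{l-1}-(M\beta)^\top x_i^l .
\]
Given $x_i^l=x$, this vector has variance $O(1/d)$ for fixed $r$. Its mean is $\sqrt r\,(M_R\beta-RM\beta)^\top\hat x$, where $M_R=\E[F(R\zeta)\zeta\mid R]$. So the expected squared Frobenius norm, divided by $r$, tends to $\E|M_R\beta-RM\beta|^2$ as $d\to\infty$. This tends to $0$ as $r\to\infty$ by \eqref{eq:FR}. The second statement follows by exchanging rows and columns.

(b) By Lemma~\ref{lem:sample} and \eqref{eq:FR}, we may replace $K/\sqrt r$ by the kernel $F(\hat xy^\top)$, whose $L^2$ norm is $\|F\|$. Projecting it in the variable $y$ onto Hermite degrees at least $k$ gives the kernel $\mathcal T(x,y)=F_{\ge k}(\hat xy^\top)$. This projection cannot increase $\err_n$.

Let $x'$ be an independent copy of $x$. Given $x$ and $x'$, the cross-covariance of $\hat xy^\top$ and $\hat x'y^\top$ has norm $\|\hat x\hat x'^\top\|$. By Fact~\ref{f:chaos},
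\[
\sum_i\sigma_i(\mathcal T)^4=\E_{x,x'}\big(\E_y\,\mathcal T(x,y)\mathcal T(x',y)\big)^2\le\|F\|^4\,\E\|\hat x\hat x'^\top\|^{2k}=O(r^{-k}).
\]
The last step holds because each of the four entries of $\hat x\hat x'^\top$ is distributed as a coordinate of a uniform unit vector in $\R^r$. By Cauchy--Schwarz, $\sum_{i\le n}\sigma_i(\mathcal T)^2=O(\sqrt{n/r^k})\to0$, while $\sum_i\sigma_i(\mathcal T)^2=\|F_{\ge k}\|^2$.
\end{proof}

Errors of size $o(\sqrt r)$ in Frobenius norm cannot be multiplied across layers directly. The next lemma converts them into errors of size $o(1)$ in operator norm.

\begin{lemma}\label{lem:iso}
Fix $r$, $t$, $l$ and $\alpha\in\R^2$. Let $\Xi$ be $A_l(t)-E_l(\alpha)$ or $B_l(t)-E_l(\alpha)$. Then $\|\Xi\|^2-\|\Xi\|_F^2/r\to0$ in probability as $d\to\infty$.
\end{lemma}

\begin{proof}
Constants here may depend on $r$ but not on $d$. Condition on the determinants of the $O_l$, and realize $Z$ and $V$ as the first $r$ columns of uniform elements of $SO(d)$. The randomness $\omega$ is then uniform on a product space as in Fact~\ref{f:conc}. Up to time $t$, all weights have bounded operator norm, and $\|\Delta_L\|_F=O(d^{-1/2})$. So $\Xi$ and the gradients are bounded Lipschitz functions of $\omega$ and the weights, in Frobenius norm.

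\emph{Continuity.} For two points $\omega,\omega'$, let $\mathcal D_u$ be their distance plus the largest Frobenius distance between corresponding weights up to time $u$. Let $\pi_\omega(\tau)$ be the largest, over the hidden layers, of the fraction of entries of $dG_l(0)$ that have absolute value at most $\tau$. Lemma~\ref{lem:stable} gives, for $0<\tau\le1$,
\[
\mathcal D_{u+1}\le C\big(\sqrt{\pi_\omega(\tau)}+\mathcal D_u/\tau+d^{-1/2}\big),\qquad \mathcal D_0\le C\operatorname{dist}(\omega,\omega').
\]
We have exactly $G_l(0)=E_l(\alpha_l(0))E_{l-1}(\beta_{l-1}(0))^\top$. By \eqref{eq:couple}, the empirical law of the entries of $dG_l(0)$ converges to the atomless law of $\alpha_l(0)^\top xy^\top\beta_{l-1}(0)$. Hence $\pi_\omega(\tau)$ converges in probability to a constant, which tends to $0$ with $\tau$.

Given $\theta>0$, choose a value of $\tau$ for each of the steps $u=t-1,\dots,0$, in that order. This produces $\theta'>0$ and events $\Omega_d$ of probability tending to $1$ with the following property. For large $d$, if $\omega\in\Omega_d$ and $\operatorname{dist}(\omega,\omega')\le\theta'$, then the values of $\Xi^\top\Xi$ at $\omega$ and $\omega'$ differ by at most $\theta$ in each entry.

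\emph{Concentration.} Let $f$ be an entry of $\Xi^\top\Xi$, with median $f_*$. The sets $\Omega_d\cap\{f\le f_*\}$ and $\Omega_d\cap\{f\ge f_*\}$ eventually have probability at least $1/3$. By Fact~\ref{f:conc}, their $\theta'$-neighborhoods have probability tending to $1$. On the intersection of these neighborhoods, $|f-f_*|\le\theta$. Thus $\Xi^\top\Xi-J_d\to0$ in probability for some deterministic $r\times r$ matrices $J_d$.

\emph{Symmetry.} Let $\Pi$ be an $r\times r$ signed permutation matrix. The map $(Z,V)\mapsto(Z\Pi,V\Pi)$ preserves the law of the instance. Since the rule is entrywise and odd, it sends $W_L(u)$ to $\Pi^\top W_L(u)$ and leaves the hidden layers unchanged at all times. It therefore sends $\Xi$ to $\Xi\Pi$, and so $\Pi^\top J_d\Pi-J_d\to0$. Averaging over $\Pi$ gives $J_d-(\Tr J_d/r)I_r\to0$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
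We prove the following statements by induction on $t$:
\begin{align*}
\mathcal A(t):&\quad\|\Delta_l(t)-K_l[F_{l,t}]\|_F=o(\sqrt r) &&(1\le l<L),\\
\mathcal B(t):&\quad\|A_l(t)-E_l(\alpha_l(t))\|+\|B_l(t)-E_l(\beta_l(t))\|=o(1) &&(0\le l<L).
\end{align*}
The statement $\mathcal A(0)$ is trivial.

First we show that $\mathcal A(t)$ implies $\mathcal B(t)$. Drop the argument $t$, and write $K_l=K_l[F_{l,t}]$ and $\Xi_l=A_l-E_l(\alpha_l)$. We have $\|\Xi_{L-1}\|=\|\Delta_L\|=o(1)$. Since $O_l^\top E_l=E_{l-1}$,
\[
\Xi_{l-1}=W_l^\top\Xi_l+(\Delta_l-K_l)^\top E_l(\alpha_l)+\Big[K_l^\top E_l(\alpha_l)-E_{l-1}\big((M_l-\eps I_2)^\top\alpha_l\big)\Big].
\]
Suppose that $\|\Xi_l\|=o(1)$. Because $\|\Delta_l\|_F\le C\sqrt r$, the first term has Frobenius norm at most $\eps\|\Xi_l\|_F+\|\Delta_l\|_F\|\Xi_l\|=o(\sqrt r)$. The other two terms are $o(\sqrt r)$ by $\mathcal A(t)$ and Lemma~\ref{lem:kernel}(a). Lemma~\ref{lem:iso} now gives $\|\Xi_{l-1}\|=o(1)$. This handles all the $A_l$. Next, $B_0-E_0(\beta_0)=\Xi_0$, and the same argument applied to $B_l=W_lB_{l-1}$ handles all the $B_l$.

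Now we show that $\mathcal B(0),\dots,\mathcal B(t)$ imply $\mathcal A(t+1)$. Let $u\le t$. By \eqref{eq:grad}, the matrix $G_l(u)-E_l(\alpha_l(u))E_{l-1}(\beta_{l-1}(u))^\top$ has rank at most $2r$ and operator norm $o(1)$, so its Frobenius norm is $o(\sqrt r)$. Put
\[
g(u)_{ij}=\langle C_l(u),\xi_{ij}^l\rangle,\qquad g'(u)=\tfrac d{\sqrt r}\,G_l(u).
\]
Using \eqref{eq:couple}, we get $\|g(u)-g'(u)\|_F/d=o(1)$. As $r\to\infty$, the expected fraction of entries with $|g(0)_{ij}|\le\tau$ tends to $\Pr(|\langle C_l(0),\xi\rangle|\le\tau)=O(\tau)$. Lemma~\ref{lem:stable} with $\tau\to0$ then gives $\|\psi_u(g)-\psi_u(g')\|_F/d=o(1)$. Multiplying by $h_u\sqrt r$ and summing over $u\le t$ proves $\mathcal A(t+1)$.

Part (i) follows from $\mathcal A(t)$ and Lemmas~\ref{lem:kernel}(b) and~\ref{lem:hermite}, since $\err_n$ is $1$-Lipschitz. Part (ii) is the statement about $A_0$ in $\mathcal B(t)$.
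\end{proof}

\section{Proofs in Section~\ref{sec:app}}\label{app:B}

\begin{lemma}\label{lem:cube}
Let $r=2m+1\ge5$. For $J\subseteq\{1,\dots,r\}$ of odd size, let $\chi_J$ be the entrywise product of the columns of $H$ indexed by $J$. These vectors form an orthogonal eigenbasis of $S$. If $|J|=2j+1$, the eigenvalue is
\[
\lambda_j=(-1)^j\binom{2j}j\binom{2m-2j}{m-j}\Big/\binom mj,\qquad\text{and}\qquad|\lambda_j|\ge\sqrt{\frac d{2r}} .
\]
\end{lemma}

\begin{proof}
The rows of $H$ form a group under entrywise multiplication, and its characters are the $\chi_J$ with $|J|$ odd. The matrix $S$ is convolution with the majority function on this group. The group contains exactly one of $\pm x$ for every $x\in\{\pm1\}^r$, and the product of majority with $\chi_J$ is an even function. So the eigenvalue is $d$ times the Fourier coefficient in Fact~\ref{f:spectra}(b), which simplifies to $\lambda_j$.

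The standard bounds $\binom{2j}j\ge4^j/\sqrt{4j+1}$ and $\binom mj\le2^m/\sqrt{m+1}$, together with the inequality $(4j+1)(4m-4j+1)\le r^2$, give $|\lambda_j|\ge2^m\sqrt{m+1}/r\ge\sqrt{d/(2r)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
We show by induction that $W_l(t)=\eps I+c(t)S$ for $l<L$ and that $W_L(t)=v(t)U^\top$, for scalars $c(t)$ and $v(t)$. Suppose that this holds up to time $t$, and put $w=\eps+\lambda_0c$. Since $SU=\lambda_0U$, \eqref{eq:grad} gives at each of these times
\[
G_l=\gamma\,UU^\top\quad(l<L),\qquad G_L=\gamma'\,U^\top,
\]
where $\gamma=vw^{L-2}(vw^{L-1}-s)$ and $\gamma'=w^{L-1}(vw^{L-1}-s)$. Now use $\psi_t(zg)=\sign(z)\psi_t(g)$, $\sign(UU^\top)=S$ and $\sign U=\sqrt d\,U$. The form of the weights is preserved, with
\[
c(t+1)=c(t)-\eta_t\psi_t\big(\gamma(0),\dots,\gamma(t)\big),\qquad
v(t+1)=v(t)-\eta_t\sqrt d\,\psi_t\big(\gamma'(0),\dots,\gamma'(t)\big).
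\]
If $s\ne\eps^L$, then $\gamma(0)\ne0$ and so $c(1)\ne0$. Finally, $\|S\|_F=d$, and Lemma~\ref{lem:cube} gives $\err_n(S)^2\ge(d-n)d/(2r)$.
\end{proof}

Optima can be reached in this example. If $\eps^L<s$, then $v(1)$ and $w(1)$ increase without bound in $\eta_0$, so some value of $\eta_0$ gives $v(1)w(1)^{L-1}=s$.

\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
Repeat each row of $H$ exactly $r$ times, and define $U$ and $S$ from the enlarged matrix as before. Let $n=2^{r-1}$ and $Y=I_r\otimes\mathbf 1_n^\top$. Both $Y^\top/\sqrt n$ and $U$ have orthonormal columns, so some orthogonal $X$ satisfies $XY^\top=\sqrt n\,U$. Use the initialization \eqref{eq:aligned}, where now $s=\sqrt n$.

The proof of Theorem~\ref{thm:cube} applies with $r\lambda_0$ in place of $\lambda_0$. Hence $W_{l:1}U=w^lU$ for $l<L$, and $w\ne0$ whenever $W_{L:1}\ne0$. The character indexed by the full set $J$ is the all-ones vector $\mathbf 1$, which is orthogonal to the columns of $U$. Since $m=(r-1)/2$ is even, $\lambda_m=\lambda_0$. Therefore $W_{l:1}\mathbf 1=w^l\mathbf 1$ as well.

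The class means of the inputs are the columns of $U/\sqrt n$, and the within-class covariance of the inputs is $(I-UU^\top)/N$. It follows that
\[
\Tr\Sigma_B^l=\frac{(r-1)w^{2l}}N,\qquad
\Tr\Sigma_W^l=\frac{\|W_{l:1}(I-UU^\top)\|_F^2}N\ge\frac{w^{2l}}N .
\]
Their ratio gives $D_l\ge1/(r-1)$. The set of weights of this form is closed, so the bound also holds at limit points with $W_{L:1}\neq0$.
\end{proof}

\section{Auxiliary Results}\label{app:C}

\begin{fact}[Cutting lemma \cite{cf,chazelle}]\label{f:cut}
For each $r\ge2$ there is a constant $c$ such that, for all $a_1,\dots,a_m\in\R^r$ and $\rho\ge2$, the space $\R^r$ is covered by at most $c\rho^{r-1}$ cones with the following properties. Each cone is generated by $r$ vectors, and at most $m/\rho$ of the forms $\langle a_i,\cdot\rangle$ take both positive and negative values on it.
\end{fact}

This is the usual statement in dimension $r-1$, applied on each facet of the cross-polytope. Repeated or degenerate $a_i$ are handled by perturbing them and passing to a limit of the closed simplices.

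\begin{fact}[\cite{mccarthy}]\label{f:sub}
For positive semidefinite $A,B$ and $0<p\le2$, we have $\Tr(A+B)^{p/2}\le\Tr A^{p/2}+\Tr B^{p/2}$. Hence $\|\cdot\|_p^p$ is subadditive when a matrix is split into blocks of rows or into blocks of columns.
\end{fact}

\begin{fact}\label{f:spectra}
(a) \cite{rubin} On the sphere in $\R^r$ with its uniform probability measure, the kernel $\sign\langle x,y\rangle$ annihilates the harmonics of even degree. The harmonics of odd degree $m$ form a space of dimension $\asymp m^{r-2}$, on which its eigenvalue has absolute value
\[
\frac{\Gamma(r/2)\,\Gamma(m/2)}{\pi\,\Gamma((m+r)/2)}\asymp m^{-r/2}.
\]
(b) \cite[Theorem 5.19]{odonnell} For $r=2m+1$, the Fourier coefficient of majority on $\{\pm1\}^r$ at a set of size $2j+1$ is $(-1)^j4^{-m}\binom{2m}m\binom mj\big/\binom{2m}{2j}$.
\end{fact}

\begin{fact}[{\cite[Chapter 5]{meckes}}]\label{f:conc}
Consider a product of a fixed number of connected components of $O(d)$, with the uniform measure and the Frobenius metric. For fixed $\theta>0$, the $\theta$-neighborhoods of sets of probability at least $1/3$ have probability tending to $1$ as $d\to\infty$.
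\end{fact}

\begin{fact}[{\cite[Chapter 4]{janson}}]\label{f:chaos}
Let $\zeta,\zeta'$ be jointly Gaussian vectors, each standard, whose cross-covariance has operator norm $\varrho$. If $f$ involves only Hermite degrees at least $k$, then $|\E f(\zeta)f(\zeta')|\le\varrho^k\,\E f(\zeta)^2$.
\end{fact}

\begin{lemma}\label{lem:stable}
Let $g=(g(0),\dots,g(t))$ and $g'$ be two sequences of $d\times d$ matrices, and let $\tau>0$. Let $\pi(\tau)$ be the fraction of entries of $g(0)$ that have absolute value at most $\tau$; for sign descent, use $g(t)$ instead. Then, with $C$ depending only on $\psi_t$,
\[
\frac{\|\psi_t(g)-\psi_t(g')\|_F^2}{d^2}\le C\Big(\pi(\tau)+\frac1{\tau^2d^2}\sum_{u\le t}\|g(u)-g'(u)\|_F^2\Big).
\]
\end{lemma}

\begin{proof}
In any norm, nonzero vectors satisfy $\big|z/|z|-z'/|z'|\big|\le2|z-z'|/|z|$. For an adaptive rule this gives $|\psi_t(z)-\psi_t(z')|\le C|z-z'|/|z_0|$, which also holds for $z'=0$. For sign descent the same bound holds with $z_t$ in place of $z_0$. Use this bound on the entries above the threshold, and boundedness of $\psi_t$ on the others.
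\end{proof}

\begin{lemma}\label{lem:sample}
Let $(x_i,y_i)$ be i.i.d.\ pairs, possibly with $x_i=y_i$, and let $f$ be a bounded measurable kernel. For fixed $n\ge0$, $\err_n\big(d^{-1}(f(x_i,y_j))_{i,j\le d}\big)\to\err_n(f)$ in probability, where $f$ is taken in $L^2$ of the product of the marginals.
\end{lemma}

\begin{proof}
Suppose first that $f$ is constant on the cells of a product of two finite partitions. Then the singular values of the matrix are continuous functions of the empirical cell frequencies, and the law of large numbers applies. In general, approximate $f$ in $L^2$ by such a kernel $f'$. The expected squared Frobenius distance between the two matrices is $\|f-f'\|_{L^2}^2+O(1/d)$, and $\err_n$ is $1$-Lipschitz.
\end{proof}

\end{document}
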